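# Global Stability up to the Hopf Bifurcation in Replicator Dynamics with Gamma-Convolution and Uniform Delays, for Equilibria between 1/3 and 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we examine whether the Hopf bifurcation of the two-strategy replicator dynamics with distributed delays governs all interior solutions. We consider delays of finite mean that are independent sums of a fixed lag, a generalized gamma convolution and finitely many uniform delays, and for which a bifurcation occurs. If the mixed equilibrium lies in $[1/3,2/3]$, we prove that it is globally asymptotically stable up to and including the critical mean delay. Beyond that value, the long-run mean-square deviation of every interior solution is at most a universal constant times the relative excess delay. For the same delays, the bifurcation is supercritical when the equilibrium lies in $[1/8,7/8]$, but it can be subcritical when the equilibrium is at most $1/10$. Outside this class of delays, it can be subcritical for every equilibrium other than $1/2$.

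## I. INTRODUCTION

Evolutionary game theory describes how strategies spread in a large population. In a game with two strategies, a mixed evolutionarily stable strategy attracts every interior solution of the replicator dynamics [1]. A large enough delay in the payoffs destroys this property [2] and produces oscillations [3].

Ben-Khalifa, El-Azouzi and Hayel [4] studied this transition under random delays; see also [5]. For Dirac, uniform, Gamma and discrete distributions, they found a supercritical Hopf bifurcation and computed the amplitude of the cycle by Lindstedt's method. For a single delay, the direction of the bifurcation was later determined for other nonlinearities in [6], [7]. These results are local. They do not exclude large oscillations before the critical delay or just after it.

Global results are known for a single delay $\tau$. In logit coordinates, the dynamics is then a Wright-type equation with negative Schwarzian derivative. If $D$ is its linear gain, the bifurcation occurs at $D\tau=\pi/2$. Global stability was proved for $D\tau\le 3/2$ in [8] and for $D\tau\le 37/24$ in [9]. For Wright's equation itself, $\pi/2$ was reached with computer assistance in [10].

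For distributed delays, the classical tools are positive definite kernels [11] and the frequency criteria of absolute stability [12]–[15]. The former concern delays that never destabilize the equilibrium. The latter use sector or slope bounds on the nonlinearity. Unless the equilibrium is $1/2$, these bounds exceed the slope at the equilibrium, so the criteria cannot reach the bifurcation.

In this work, we reach it for a class of distributions containing the Dirac, uniform, lognormal and inverse Gaussian laws and the Gamma laws of any real shape greater than one, provided the equilibrium lies in $[1/3,2/3]$. Each distribution is treated up to its own critical delay. We use the multipliers of Popov [12] and Yakubovich [13], but we replace the slope bound by an integral inequality that loses nothing at the critical frequency. We also show that neither the restriction on the equilibrium nor the restriction on the distribution can simply be dropped.

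Section II fixes the game, and Section III introduces the delays. Section IV states the results, of which Proposition 2 is the main one. Section V gives examples and Section VI concludes. The proofs are in the Appendix.

## II. EVOLUTIONARY GAMES

Players are matched in pairs and choose between strategies $A$ and $B$, with payoff matrix
$$\begin{pmatrix}a&b\\ c&d\end{pmatrix}.$$
Let $s(t)$ be the share of strategy $A$. As in [4], we assume $\delta_1=b-d>0$ and $\delta_2=c-a>0$, and we put $\delta=\delta_1+\delta_2$. The mixed equilibrium is $s^*=\delta_1/\delta$, and the payoff advantage of $A$ is $\delta(s^*-s)$. We write
$$\gamma=s^*(1-s^*),\qquad q=1-2s^*,\qquad D=\delta\gamma .$$

## III. REPLICATOR DYNAMICS WITH DISTRIBUTED DELAYS

Let the delay have a law $P$ on $[0,\infty)$ with mean $\bar\tau\in(0,\infty)$. The dynamics is
$$s'(t)=\delta\,s(t)(1-s(t))\int_0^\infty\big(s^*-s(t-\tau)\big)P(d\tau).\tag{1}$$
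An *interior solution* has a continuous history $s:(-\infty,0]\to[0,1]$ with $0<s(0)<1$. It remains in $(0,1)$ for $t\ge0$. We call $s^*$ *globally asymptotically stable* if it is Lyapunov stable in the supremum norm and attracts every interior solution.

Set $x=(s-s^*)/\gamma$ and $y=\log\frac{s}{1-s}-\log\frac{s^*}{1-s^*}$. Then (1) becomes
$$y'=-D\,P*x,\qquad x'=(1+qx-\gamma x^2)\,y'.\tag{2}$$
With $L(\lambda)=\int e^{-\lambda\tau}P(d\tau)$, the characteristic equation is
$$\lambda+DL(\lambda)=0.\tag{3}$$
A root with $\operatorname{Re}\lambda\ge0$ satisfies $0<|\lambda|\le D$. For small $D$ there is no such root, because $\operatorname{Re}L>0$ near $0$. Let $D_c$ be the least $D>0$ for which (3) has a root $iw_0$ with $w_0>0$, when there is one. By the argument principle, (3) has no root with $\operatorname{Re}\lambda\ge0$ for $D<D_c$.

The bifurcation parameter is the mean delay, the shape of the distribution being fixed. After a change of time unit, stretching all delays by a factor is the same as multiplying $D$ by that factor. We therefore keep $P$ fixed, **choose the time unit so that $w_0=1$**, and use the parameter
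$$\kappa=D/D_c=\bar\tau/\tau_{cr},$$
where $\tau_{cr}$ is the critical mean delay.

Define real numbers $m,p$ by
$$m+ip=-\frac{d}{dw}\log L(iw)\Big|_{w=1}.$$
We call the threshold *regular* if $p>0$ and $\pm i$ are the only imaginary roots of (3) at $D=D_c$. In that case we put
$$\theta=\frac{1+m}{p},\qquad \rho=\frac{L(2i)}{L(i)}.$$

## IV. HOPF BIFURCATIONS AND GLOBAL STABILITY

### A. Gamma Convolutions and Uniform Distributions

A generalized gamma convolution is a weak limit of sums of independent Gamma variables. Examples are the lognormal, Pareto and inverse Gaussian laws. Its Laplace transform has the form
$$\exp\Big(-h\lambda-\int\log(1+\lambda/\beta)\,\nu(d\beta)\Big),$$
where $h\ge0$ is a fixed lag and $\nu$ is a nonnegative measure on $(0,\infty)$ [16]. Its mean is $h+\int\beta^{-1}\nu(d\beta)$.

To such a delay we add finitely many, possibly no, independent delays that are uniform on intervals $[0,2l_j]$. Then $L(iw)=M(w)e^{-i\Phi(w)}$, where
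$$\Phi(w)=\Big(h+\sum_j l_j\Big)w+\int\arctan\frac w\beta\,\nu(d\beta),$$
$$M(w)=\exp\Big(-\frac12\int\log\Big(1+\frac{w^2}{\beta^2}\Big)\nu(d\beta)\Big)\prod_j\frac{\sin l_jw}{l_jw}.$$

We call the resulting law *admissible* if its mean is finite and $\Phi$ takes the value $\pi/2$. The second condition fails only when $h=0$, there is no uniform part, and $\nu$ has mass at most one, as for the exponential law. Equation (3) then never has an imaginary root.

**Proposition 1.** *An admissible distribution has a regular threshold, given by $\Phi(w_0)=\pi/2$ and $D_c=w_0/M(w_0)$. For every $\bar\tau>\tau_{cr}$, equation (3) has a root with positive real part.*

*Proof:* See Appendix A.

**Proposition 2.** *Let the delay distribution be admissible and let $1/3\le s^*\le2/3$.*

1. *If $\bar\tau\le\tau_{cr}$, then $s^*$ is globally asymptotically stable.*
2. *If $\bar\tau>\tau_{cr}$, then every interior solution satisfies*
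$$\limsup_{T\to\infty}\frac1T\int_0^T(s(t)-s^*)^2dt\le C\,\frac{\bar\tau-\tau_{cr}}{\tau_{cr}},$$
*where $C$ is an absolute constant, independent of the game, the distribution and the history.*

*Proof:* See Appendix B.

Under these assumptions, the linear and global stability thresholds coincide. Moreover, the square-root law found in [4] for the bifurcating cycle bounds the root-mean-square size of every persistent oscillation, periodic or not. The next two propositions show that this order of growth is attained.

### B. General Distributions

The following formula is an instance of the standard Hopf calculation for functional differential equations [17]. We include a proof because we assume only a finite mean.

**Proposition 3.** *Let $P$ have a finite mean and a regular threshold, and let $0<s^*<1$. Put*
$$J=\frac{2+|\rho|^2-3\operatorname{Re}\rho+\theta\operatorname{Im}\rho}{|2-\rho|^2},\qquad \Sigma=\gamma+q^2J.\tag{4}$$
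*A branch of periodic solutions bifurcates from $s^*$ at $\tau_{cr}$, and its amplitude $A_m$ satisfies*
$$\frac{\bar\tau-\tau_{cr}}{\tau_{cr}}=\frac{\Sigma}{4\gamma^2}A_m^2+o(A_m^2).$$

*Proof:* See Appendix C.

We call the bifurcation *supercritical* if $\Sigma>0$ and *subcritical* if $\Sigma<0$. The Dirac law gives $J=(3-2/\pi)/5$, and the uniform law on $[0,2\bar\tau]$ gives $J=1/2$. These values reproduce Propositions 1 and 2 of [4].

**Proposition 4.** *The threshold is regular and the bifurcation is supercritical in each of the following cases:*

1. *$P$ is admissible and $1/8\le s^*\le7/8$;*
2. *$P$ is symmetric about its mean and not concentrated on $\{0,2\bar\tau\}$, and $0<s^*<1$.*

*Proof:* See Appendix D.

### C. Distributions with a Subcritical Bifurcation

For $s^*=1/2$, formula (4) gives $\Sigma=1/4$ at every regular threshold. No other equilibrium is supercritical for all distributions. The first example below uses two delays, a setting in which degenerate bifurcations are known to occur [18].

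**Proposition 5.**

1. *For every $s^*\ne1/2$, some distribution on two delays has a regular threshold with a subcritical bifurcation.*
2. *There is an admissible distribution, namely a shifted Gamma law of shape $5/6$, whose bifurcation is subcritical whenever $\min(s^*,1-s^*)\le1/10$.*

*Proof:* See Appendix E.

In both cases, periodic solutions exist while $s^*$ is still linearly stable. The conclusion of Proposition 2 therefore fails.

## V. NUMERICAL EXAMPLES

Take $a=-1$, $b=1$, $c=1$ and $d=0$, so that $s^*=1/3$ and $\Sigma=(2+J)/9$. The entries below are evaluated from the formulas of Section IV, without simulation.

| Distribution | $D\tau_{cr}$ | $J$ | Globally stable up to $\tau_{cr}$ |
|---|---|---|---|
| Dirac | $\pi/2$ | $0.473$ | yes |
| Symmetric triangular on $[0,2\bar\tau]$ | $\pi^3/16$ | $0.422$ | yes |
| Uniform on $[0,2\bar\tau]$ | $\pi^2/4$ | $0.5$ | yes |
| Gamma, shape 3 | $8/3$ | $0.306$ | yes |
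| Gamma, shape 2 | $4$ | $0.25$ | yes |
| Delays in ratio $1:3$, weights $0.755$ and $0.245$ | $4.59$ | $-3.31$ | no |

In this game, the largest slope of $x$ as a function of $y$ is $9/8$. A criterion using only this bound could not certify any mean delay above $\frac89\tau_{cr}$.

## VI. CONCLUSIONS

For admissible delays and equilibria in $[1/3,2/3]$, the Hopf bifurcation marks the exact end of global stability, and the oscillations that follow are small in mean square. We do not claim that this interval is optimal. For the whole admissible class, the best lower endpoint lies between $1/10$ and $1/3$ for global stability, and between $1/10$ and $1/8$ for supercriticality. The discrete distribution of [4] is not admissible, and our global result does not cover it.

## APPENDIX

### A. Proof of Proposition 1

The function $\Phi$ is concave, with $\Phi(0)=0$ and $\Phi'>0$. Choose the time unit so that $\Phi(1)=\pi/2$. Then $l_j\le\pi/2$, $p=\Phi'(1)$ and $m=-M'(1)/M(1)$. Put
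$$R(w)=M(w)/M(1),\qquad \psi(w)=\Phi(w)-\pi/2 .$$

**Lemma 1.** *For an admissible distribution:*

*(a) $0<p\le\pi/2$, and $-\pi/2\le\psi(w)\le p(w-1)$ for $w\ge0$;*

*(b) $m\ge0$, $R\ge1$ on $[0,1]$, $R(2)\ge0$, and $|R(w)|\le w^{-m}$ for $w>0$;*

*(c) $p\ge\frac\pi2(1-m)$.*

*Proof.* Part (a) is the tangent inequality for $\Phi$, which at $w=0$ gives $p\le\pi/2$.

Each factor of $M$ is nonnegative and nonincreasing on $[0,2]$. This gives the first three claims of (b). We prove the last one factor by factor, since $m$ is additive over the factors. The logarithm of the exponential factor is concave in $\log w$, so it lies below its tangent at $w=1$.

A uniform factor contributes $1-l\cot l$ to $m$. We must therefore show that $w^{-l\cot l}|\sin lw|$ is largest at $w=1$. On $(0,\pi/l)$ its logarithmic derivative is $(lw\cot lw-l\cot l)/w$, which is positive for $w<1$ and negative for $w>1$. The later arches are no higher, because $l\cot l\ge0$.

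For (c), put $\alpha=\arctan(1/\beta)$. A unit mass of $\nu$ at $\beta$ contributes $\alpha$ to $\Phi(1)$, $\sin\alpha\cos\alpha$ to $p$, and $\sin^2\alpha$ to $m$. The function
$$\sin\alpha\cos\alpha+\tfrac\pi2\sin^2\alpha-\alpha$$
vanishes at $0$ and $\pi/2$. Its derivative $\sin\alpha\,(\pi\cos\alpha-2\sin\alpha)$ is first positive and then negative, so the function is nonnegative in between. The linear part of $\Phi$ contributes equally to $\Phi(1)$ and $p$. Hence $p+\frac\pi2m\ge\Phi(1)=\frac\pi2$. ∎

A root $iw$ of (3) with $w>0$ requires $\cos\Phi(w)=0$ and $D=w/|M(w)|$. Thus $w\ge1$ and $D\ge w^{1+m}/M(1)$. Since $i$ is a root for $D=1/M(1)$, this value is $D_c$, and the threshold is regular.

As the mean is finite, $L$ is $C^1$ on the closed right half-plane. Extend it to a $C^1$ map of the plane. At any imaginary root $iw$ with $w>0$, the implicit function theorem gives
$$D\frac{d\lambda}{dD}=\frac{iw}{1-wM'(w)/M(w)+iw\Phi'(w)},$$
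whose real part is positive. As $D$ increases, roots can therefore enter the right half-plane but cannot leave it. A pair enters at $D_c$. ∎

### B. Proof of Proposition 2

We estimate $\int x'y'\,dt$ from above using the delay equation, and from below using the relation between $x$ and $y$. Both estimates involve the function
$$K(w)=w^2-\Big(\frac56w^2+\frac47\Big)\Big(\frac{1-w^2}{1+w^2}\Big)^2 .$$

**Lemma 2.** *For an admissible distribution and $0\le\chi\le1$, let*
$$\Xi_\chi(w)=R(w)\big(\chi w\cos\psi(w)+\theta\sin\psi(w)\big).$$
*Then $\Xi_\chi(w)\le K(w)$ and $\Xi_\chi(w)\le2w$ for all $w>0$.*

*Proof.* Put $H=\chi w\cos\psi+\theta\sin\psi$, $\epsilon=|w-1|$ and $\sigma=4p^2/\pi^2$. Lemma 1 and the inequality $\sigma\ge\sqrt\sigma-\frac14$ give
$$0<\sigma\le1,\qquad \sigma+m\ge\tfrac34.\tag{5}$$

*Case $w\le1$.* We first show that
$$\Xi_\chi\le K_-:=w^2-\tfrac7{12}(1-w)^2(1+2w)=1-2\epsilon-\epsilon^2\big(\tfrac34-\tfrac76\epsilon\big).$$
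On $[0,\pi/2]$ we have $\cos z\le1-4z^2/\pi^2$ and $\sin z\ge z-z^3/6$. Since $-\pi/2\le\psi\le-p\epsilon$ and $\pi^2<10$,
$$0\le\cos\psi\le1-\sigma\epsilon^2,\qquad \sin\psi\le-p\epsilon\big(1-\tfrac5{12}\sigma\epsilon^2\big).$$
Using $m\sigma\le m$, we obtain
$$H+m\epsilon w\le1-2\epsilon-\epsilon^2\Big[\sigma\big(1-\tfrac{17}{12}\epsilon\big)+m\big(1-\tfrac5{12}\epsilon\big)\Big].$$
By (5), the bracket is at least $\frac34-\frac76\epsilon$ at $\epsilon=0$ and $\epsilon=1$, hence on all of $[0,1]$. So $H\le K_--m\epsilon w$.

If $H\le0$, then $RH\le H\le K_-$ because $R\ge1$. If $H>0$, then $0<K_-\le w^2$, and
$$H\le K_-(1-m\epsilon/w)\le K_-(1+m\log w)\le K_-w^m .$$
Lemma 1(b) again gives $RH\le K_-$.

Finally, expansion shows that
$$K-K_-=\frac{(1-w)^2\big[1+2w(1-5w)^2+w^3(98w^2-21w+6)\big]}{84(1+w^2)^2}.$$
This is nonnegative, since the last quadratic has negative discriminant.

*Case $w\ge1$.* We first show that
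$$\Xi_\chi\le K_+:=w+\epsilon-\frac9{10}\,\frac{\epsilon^2}{1+\epsilon}.$$
Here $0\le\psi\le p\epsilon$, so $|\sin\psi|=pr$ with $0\le r\le\epsilon$. Also
$$|\cos\psi|\le1-\tfrac12p^2r^2\le1-\tfrac65\sigma r^2.$$
Put $\ell=2\epsilon/(2+\epsilon)\le\log w$, so that $|R|\le1/(1+m\ell)$. By (5), it suffices to prove
$$w+(1+m)r-\tfrac65\max\big(\tfrac34-m,0\big)r^2\le K_+(1+m\ell).\tag{6}$$
Both sides are affine in $m$ on $[0,\frac34]$ and on $[\frac34,\infty)$, so three checks suffice.

- At $m=0$, we have $r-\frac9{10}r^2\le r-\frac9{10}\frac{r^2}{1+r}$. The right side increases with $r$ and equals $K_+-w$ at $r=\epsilon$.
- At $m=\frac34$, we have
$$K_+\big(1+\tfrac34\ell\big)-w-\tfrac74\epsilon=\frac{9\epsilon^2}{20(1+\epsilon)(2+\epsilon)}\ge0 .$$
- For $m\ge\frac34$, the slopes satisfy $r\le\epsilon\le w\ell\le K_+\ell$.

This proves (6). Expansion now gives
$$K-K_+=\frac{(w-1)^2\big[35w(w^2-2.3w-1)^2+w(9.85w^2-23w+55)+189\big]}{210\,w(1+w^2)^2},$$
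where the decimals are exact. This is nonnegative, since the last quadratic has negative discriminant.

The bound $\Xi_\chi\le2w$ follows from $K_-\le w^2$ for $w\le1$ and $K_+\le2w-1$ for $w\ge1$. ∎

Now fix an interior solution, with $1/3\le s^*\le2/3$. Then $|x|\le3$, $|q|\le1/3$ and $\gamma\ge2/9$. By (2), $x'$ and $y'$ are bounded on $[0,\infty)$, uniformly over all solutions. Regard $x$ as an increasing function of $y$, and let $F(y)=\int_0^yx\,dy\ge0$.

Let $x_T$ be the continuous function that equals $x$ on $[0,T]$, vanishes outside $[-1,T+1]$, and is affine on the two remaining intervals. Define
$$u=e^{-|\cdot|}*x_T,\qquad W=u',\qquad v=u-x_T .$$
These functions are uniformly bounded and decay exponentially away from $[0,T]$. Since $u-u''=2x_T$,
$$W'=v-x_T,\qquad x_T'-W=-v',\qquad \hat v=\frac{1-w^2}{1+w^2}\hat x_T,\qquad \hat W=\frac{2iw}{1+w^2}\hat x_T.\tag{7}$$
We write $\|\cdot\|$ for the norm of $L^2(\mathbb R)$, and
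$$I_T=\int_0^Tx'y'\,dt,\qquad \langle f\rangle=\frac1\pi\int_0^\infty f(w)|\hat x_T(w)|^2dw,$$
$$E_T=\sup_{t\le0}|x(t)|+F(y(0))+|x(T)| .$$
The quantity $E_T$ is bounded in $T$. The constants in $O(E_T)$ below do not depend on $T$ or on the solution.

The next lemma adapts the completion of squares behind the Cramér–Rao inequality, with $W$ as the test function.

**Lemma 3.** *There is an absolute constant $c_0>0$ such that*
$$I_T\ge\langle K\rangle+c_0\int_{\mathbb R}(v^2+W^4)\,dt-O(E_T).$$

*Proof.* Put
$$\Pi=x_T'^2-\tfrac56(x_T'-W)^2-qx_TW^2+\tfrac23\gamma x_T^2W^2 .$$
We claim that $x'y'\ge\Pi$ on $(0,T)$. Let $z=qx-\gamma x^2$, so that $-1<z\le\frac18$. By (2),
$$x'y'-\Pi=\frac{5-z}{6(1+z)}x'^2-\frac53x'W+\Big(\frac56+z+\frac\gamma3x^2\Big)W^2 .$$
This quadratic form in $(x',W)$ has a positive first coefficient. Its determinant is
$$\frac{x^2\big[\gamma(5-z)-3(q-\gamma x)^2\big]}{18(1+z)} .$$
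The bracket is concave in $x$. At the endpoints $x=-1/(1-s^*)$ and $x=1/s^*$ of the range of $x$, it equals $3(1-s^*)(3s^*-1)$ and $3s^*(2-3s^*)$. Both are nonnegative, which proves the claim.

Outside $[-1,T+1]$ we have $\Pi\le0$. On the two affine pieces we have $\Pi\le O(E_T)$. Hence
$$I_T\ge\int_{\mathbb R}\Pi\,dt-O(E_T).$$

We next treat the cubic and quartic terms, with all integrals over $\mathbb R$. Since $\int W'W^2=0$, (7) gives
$$\int x_TW^2=\int vW^2 .$$
Integrating by parts and using $W'u=v^2-x_T^2$, we also get
$$\int W^4=\int W^3u'=3\int W^2(x_T^2-v^2)\le3\int x_T^2W^2 .$$
By Plancherel's theorem, $\langle K\rangle=\|x_T'\|^2-\frac56\|v'\|^2-\frac47\|v\|^2$. Therefore
$$\int\Pi\ge\langle K\rangle+\int\Big(\frac47v^2-\frac13|v|W^2+\frac4{81}W^4\Big).$$
The last integrand is a positive definite form in $(|v|,W^2)$, because $\frac19<4\cdot\frac47\cdot\frac4{81}$. ∎

*Combining the estimates.* Let $\chi=\min(\kappa,1)$. Multiply the first equation of (2) by $(\chi x'+\theta x)/\kappa$ and integrate over $[0,T]$. On this interval,
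$$|P*x-P*x_T|(t)\le2E_T\,P\big((t,\infty)\big),$$
and $P((t,\infty))$ is integrable because the mean is finite. We may thus replace $x$ by $x_T$ on the right side and integrate over $\mathbb R$, with an error $O(E_T)$.

Since $-D_cL(iw)=iR(w)e^{-i\psi(w)}$, Plancherel's theorem gives
$$\frac\chi\kappa I_T+\frac\theta\kappa\big(F(y(T))-F(y(0))\big)=\langle\Xi_\chi\rangle+O(E_T).$$
As $\theta>0$ and $F\ge0$,
$$\frac\chi\kappa I_T\le\langle\Xi_\chi\rangle+O(E_T).\tag{8}$$
Lemmas 2 and 3 now yield
$$c_0\int_{\mathbb R}(v^2+W^4)\,dt\le\Big(1-\frac\chi\kappa\Big)I_T+O(E_T).\tag{9}$$

*Part 1.* Let $\kappa\le1$, so that the coefficient of $I_T$ in (9) vanishes. As $T\to\infty$, the functions $v$ and $W$ converge pointwise to the functions $v_\infty$ and $W_\infty$ built from $x_\infty=\lim x_T$. By Fatou's lemma, $v_\infty^2+W_\infty^4$ is integrable.

The functions $v_\infty$, $W_\infty$ and $W_\infty'=v_\infty-x_\infty$ are Lipschitz, with constants independent of the solution. Hence $v_\infty(t)\to0$ and $W_\infty(t)\to0$, and then $W'_\infty(t)\to0$. It follows that $x(t)\to0$.

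Using (9) again, now with $x(T)\to0$, we get
$$\int_{\mathbb R}(v_\infty^2+W_\infty^4)\,dt=O\Big(\sup_{t\le0}|x(t)|+F(y(0))\Big).$$
By the uniform Lipschitz bounds, a small history makes $\sup|v_\infty|$ and $\sup|W_\infty|$ small. Then $\sup|W_\infty'|$ is small, and so is $\sup|x|$. This proves Lyapunov stability.

*Part 2.* Let $\kappa>1$, so that $\chi=1$. From (8) and $\Xi_1\le2w$,
$$I_T\le2\kappa\|x_T\|\,\|x_T'\|+O(1)\le2\gamma\|x_T'\|^2+\frac{\kappa^2}{2\gamma}\|x_T\|^2+O(1).$$
Since $s(1-s)\le\frac14$, we have $x'y'\ge4\gamma x'^2$. Hence $I_T\le\kappa^2\|x_T\|^2/\gamma+O(1)$.

Let $V$, $V_1$ and $V_2$ be the averages of $x^2$, $v^2$ and $W^2$ over $[0,T]$. By (7), $\|x_T\|^2=\|v\|^2+\|W\|^2$. So $V=V_1+V_2+O(1/T)$ and $V_1\le9+O(1/T)$. The Cauchy–Schwarz inequality and (9) give
$$\begin{aligned}V^2&\le10\Big(\frac{V_1^2}{9}+V_2^2\Big)+O(1/T)\\&\le\frac{10}T\int_{\mathbb R}(v^2+W^4)\,dt+O(1/T)\\&\le\frac{10\kappa(\kappa-1)}{c_0\gamma}V+O(1/T).\end{aligned}$$
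The average of $(s-s^*)^2$ is $\gamma^2V$. For $\kappa\le2$, its upper limit is therefore at most $5(\kappa-1)/c_0$. For $\kappa\ge2$, it is at most $1\le\kappa-1$. We may take $C=\max(1,5/c_0)$. ∎

### C. Proof of Proposition 3

By (2), $y=g(x)$, where $g$ is analytic near $0$ and
$$g(x)=x-\frac q2x^2+\frac{q^2+\gamma}3x^3+O(x^4).$$
Put $G(w)=iD_cL(iw)/w$. Then $G(1)=1$, $G'(1)=-(1+m+ip)$ and $G(2)=\rho/2$. By regularity, $G(n)\ne1$ for integers $n\ge2$. A real function $x=\sum x_ne^{in\Omega t}$ with $x_0=0$ solves (2) if
$$g(x)_n=\kappa\,G(n\Omega)\,x_n\qquad(n\ge1),\tag{10}$$
where the subscript denotes the Fourier coefficient.

We work in the algebra of absolutely convergent Fourier series in $\phi=\Omega t$. Write $x=\epsilon(2\cos\phi+\zeta)$, where $\zeta$ contains only harmonics with $|n|\ge2$, and divide (10) by $\epsilon$. The resulting equation is $C^1$ in $(\epsilon,\zeta,\kappa,\Omega)$ near its solution $(0,0,1,1)$. Indeed, $g$ is analytic, while $G(n\Omega)$ and $nG'(n\Omega)$ are continuous in $\Omega$ and uniformly bounded.

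The linearization multiplies $\zeta_n$ by $1-G(n)$, which is bounded away from zero because $G(n)\to0$. In the first harmonic, it maps $(\dot\kappa,\dot\Omega)$ to $-\dot\kappa+(1+m+ip)\dot\Omega$. It is invertible since $p>0$. The implicit function theorem gives a branch on which $\zeta$, $\kappa-1$ and $\Omega-1$ are $O(\epsilon)$.

For $n=2$, equation (10) gives $x_2=q\epsilon^2/(2-\rho)+O(\epsilon^3)$. For $n=1$, it then gives
$$\kappa G(\Omega)-1=\epsilon^2\Big(\gamma+q^2\frac{1-\rho}{2-\rho}\Big)+O(\epsilon^3).$$
The map $(\kappa,\Omega)\mapsto\kappa G(\Omega)$ is a local $C^1$ diffeomorphism. Hence $\kappa-1$ and $\Omega-1$ are $O(\epsilon^2)$, and the left side equals
$$(\kappa-1)-(1+m+ip)(\Omega-1)+o(\epsilon^2).$$
Multiplying by $1+i\theta$ and taking real parts eliminates $\Omega-1$. Since
$$J=\operatorname{Re}\Big[(1+i\theta)\frac{1-\rho}{2-\rho}\Big],$$
we obtain $\kappa-1=\Sigma\epsilon^2+o(\epsilon^2)$. Finally, $A_m=2\gamma\epsilon+O(\epsilon^2)$. ∎

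### D. Proof of Proposition 4

*Part 1.* Regularity is given by Proposition 1. Here $q^2/\gamma\le36/7$, so it suffices to show that $7+36J>0$.

By Lemma 1, $\rho=R(2)e^{-i\psi}$ with $0\le R(2)\le2^{-m}$ and $0\le\psi\le p$. If $R(2)=0$, then $J=1/2$. Otherwise put $X=1/R(2)$ and write $\sin\psi=pr$ with $0\le r\le1$. Then
$$\begin{aligned}X|2-\rho|^2(7+36J)&=100X+\frac{43}X-136\cos\psi-36(1+m)r\\&\ge100X+\frac{43}X-136+68p^2r^2-36(1+m)r.\end{aligned}$$
Since $\log X\ge0.69\,m$,
$$100X+\frac{43}X=143\cosh(\log X)+57\sinh(\log X)\ge143+39m+34m^2 .$$
Also $68p^2r^2\ge42pr-6.5$, and $42p\ge65(1-m)$ by Lemma 1. The expression is therefore at least
$$0.5+39m+34m^2+r(29-101m).$$
This is affine in $r$ and positive at $r=0$. At $r=1$ it equals $29.5-62m+34m^2$, which is positive because its discriminant is negative.

*Part 2.* Choose the time unit so that the delay is $\pi/2+\xi$, with $\xi$ symmetric. As delays are nonnegative, $|\xi|\le\pi/2$. We have
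$$L(iw)=e^{-i\pi w/2}\,\mathbb E\cos w\xi .$$
A root $iw$ with $w>0$ requires $w$ to be an odd integer $n$, with $D=n/|\mathbb E\cos n\xi|$. For odd $n\ge3$ we have $|\cos n\xi|\le n\cos\xi$, strictly when $|\xi|<\pi/2$. The threshold is thus regular, with $w_0=1$ and $p=\pi/2$.

Moreover,
$$m=\frac{\mathbb E[\xi\sin\xi]}{\mathbb E\cos\xi}\ge0,\qquad \rho=-iR_2,\qquad R_2=\frac{\mathbb E\cos2\xi}{\mathbb E\cos\xi}.$$
The numerator of $J$ is $2+R_2^2-\theta R_2$, which is positive if $R_2\le0$. If $R_2>0$, then $\mathbb E\sin^2\xi<\mathbb E\cos^2\xi$, and
$$m\le\frac\pi2\,\frac{\mathbb E\sin^2\xi}{\mathbb E\cos^2\xi}<\frac\pi2 .$$
So $\theta<2$, and the numerator is again positive. ∎

### E. Proof of Proposition 5

*Part 1.* For $0<\eta<1$, give the delays $\pi/2$ and $3\pi/2$ the probabilities $(3+\eta)/4$ and $(1-\eta)/4$. Then
$$\operatorname{Re}L(iw)=\cos\frac{\pi w}2\,\Big(\eta+(1-\eta)\cos^2\frac{\pi w}2\Big).$$
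This vanishes only at odd integers, where $|L|=(1+\eta)/2$. Since $L(i)=-i(1+\eta)/2$, the first imaginary roots are $\pm i$, and there are no others at that gain. Direct computation gives
$$m=0,\qquad p=\frac{\pi\eta}{1+\eta},\qquad \rho=-\frac{2i}{1+\eta}.$$
The threshold is regular, and
$$J=\frac{2+|\rho|^2-2/(\pi\eta)}{4+|\rho|^2}\longrightarrow-\infty\qquad(\eta\to0).$$
If $q\ne0$, then $\Sigma<0$ for small $\eta$.

*Part 2.* Take a Gamma delay of shape $5/6$ and rate $\beta$, shifted by $h=\frac\pi2-\frac56\arctan\frac1\beta$. It is admissible, with $w_0=1$. As $\beta\to0$,
$$p\to\frac\pi{12},\qquad m\to\frac56,\qquad\theta\to\frac{22}\pi,\qquad\rho\to2^{-5/6}e^{-i\pi/12}.$$
The numerator of $J$ tends to a number in $(-0.329,-0.328)$, and its denominator to a number in $(2.146,2.147)$. We can therefore fix $\beta>0$ with $J<-0.15$. If $\min(s^*,1-s^*)\le1/10$, then $\gamma/q^2\le9/64<0.15$, and so $\Sigma<0$. ∎
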